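\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\allowdisplaybreaks
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\kr}{\mathrm{kr}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theassumption}{S\arabic{assumption}}
\numberwithin{equation}{section}

\title{An Efficiency Bound Under a Bias Constraint\\ for the Average Treatment Effect on the Treated}
\author{Claude}
\date{Autonomous unpublished manuscript}

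\begin{document}
\maketitle

\begin{abstract}
Matching with a fixed number of matches ($M_0$) is inefficient. We ask how much of the loss can be removed, by any method, without raising the bias. We study the average treatment effect on the treated, with bounded outcomes and $k$ continuous covariates on a periodic cube, and we measure bias and variance by their worst cases near a smooth law. Suppose that the density ratio and the control regression function lie in Sobolev balls of orders $\alpha,\beta>0$, and that the control density is H\"older continuous of an arbitrarily small order. Put $s=\alpha+\beta$. Among all estimators with bias at most $bN^{-s/k}$, the infimum of the variance is asymptotically $(V+Cb^{-k/s})/N$, where $V$ is the semiparametric efficiency bound and $C>0$ is explicit. For H\"older classes of orders $\alpha,\beta\in(0,1]$, we show that matching and rematching have bias at most of order $(M_0/N)^{s/k}$, that every estimator with such a bias loses efficiency at least of order $1/M_0$, and that simple matching loses no more than this order.
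\end{abstract}

\noindent\textbf{Keywords:} Average treatment effects, bias--variance trade-off, matching, semiparametric efficiency.

\section{Introduction}

Nearest neighbour matching compares each treated unit with the few controls that resemble it most. The comparisons are close, but the variance exceeds the efficiency bound of \citet{hahn} when the number of matches $M_0$ is fixed \citep{ai}. The bound can be reached by letting $M_0$ diverge, with a bias correction \citep{ldh} or, for at most three covariates, without one \citep{vty}. It can also be reached by matching for aggregate balance \citep{wz}. These remedies give up some of the closeness of the matches. \citet{hc} instead keep $M_0$ small and attach every unused control to its nearest treated unit, and their simulations show a lower variance at little cost in bias. Their proposal raises the question of how far such improvements can go. Could a better rule remove the whole efficiency loss and keep the bias of matching?

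This article answers the question over all estimators of the effect on the treated. We assume bounded outcomes and $k$ continuous covariates on a periodic cube, and we take worst cases over shrinking neighbourhoods of a smooth law. Let the density ratio and the control regression function vary in Sobolev balls of orders $\alpha,\beta>0$ and radii $R_1,R_2$, let the control density be H\"older continuous of some small order, and put $s=\alpha+\beta$. Theorem~\ref{thm:main} shows that the infimum of the normalized variance, over estimators with bias at most $bN^{-s/k}$, is exactly
\begin{equation}\label{eq:intro}
V+\Lambda\left(\frac{R_1R_2}{b}\right)^{k/s}.
\end{equation}
Here $V$ is Hahn's bound and $\Lambda$ is given in (\ref{eq:Lambda}). The result holds in every dimension, whether or not $N^{1/2}$-consistent estimation is possible. Theorems~\ref{thm:holder} and~\ref{thm:match} then place matching on this trade-off. On H\"older classes of orders at most one, simple matching is optimal for its bias up to a constant factor that does not depend on $M_0$. In these classes no method can remove more than a fixed fraction of its efficiency loss without adding bias.

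Exact bias--variance trade-offs are known for linear functionals in Gaussian noise \citep{low}, and \citet{dsh} give general lower bounds. For treatment effects, \citet{kallus} and \citet{ak} optimize linear estimators conditionally on the covariates and the treatments. Our bias is unconditional, so it involves the treatment and outcome models jointly, and the problem is bilinear. \citet{r08,r09} and \citet{lmnr} study minimax rates and efficient estimation for this problem, without a constraint on the bias. We use the idea of \citet{r09} of perturbing both models in a correlated way, and we combine it with the second-order information inequality of \citet{bhat} and the Gaussian identity of \citet{price}. Our estimator is a second-order influence function estimator in the sense of \citet{r08}, with independent undersmoothed pilots as in \citet{nr}. Its filter has the shape found by \citet{dn} for quadratic estimators of a quadratic functional, and the least favourable spectrum resembles those of minimax testing \citep{is}. That very small bandwidths inflate the variance of particular estimators is well known \citep{ccj}. Our contribution is to show that the inflation is unavoidable and to find its exact minimum.

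\section{Background and setup}\label{sec:setup}

We observe $N$ independent copies of $O=(Y,D,X)$. The outcome $Y=Y(D)$ satisfies $|Y|\le1$, the treatment is $D\in\{0,1\}$, and the covariate $X$ lies in $\X=[0,1]^k$ with opposite faces identified. There are $N_1$ treated units and $N_0$ controls. Let $p=\pr(D=1)$ and $e(x)=\pr(D=1\mid X=x)$. Given $D=d$, let $f_d$ be the density of $X$, and let $\mu_d(x)$ and $\sigma_d^2(x)$ be the mean and variance of $Y$ at $X=x$. The density ratio is $w=f_1/f_0$. Under unconfoundedness,
\[
\tau^t=E\{Y(1)-Y(0)\mid D=1\}=\int(\mu_1-\mu_0)f_1 .
\]
The efficient influence function and the efficiency bound \citep{hahn} are
\[
\varphi=\frac{D}{p}\{Y-\mu_0(X)-\tau^t\}-\frac{1-D}{1-p}\,w(X)\{Y-\mu_0(X)\},\qquad V=E(\varphi^2).
\]

For a treated unit $i$, let $\mathcal J_{M_0}(i)$ index its $M_0$ nearest controls. Let $\mathcal J(i)$ consist of $\mathcal J_{M_0}(i)$ and of those controls that belong to none of these sets and have $i$ as their nearest treated unit. The simple matching estimator and the rematching estimator of \citet{hc} are
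\[
\hat\tau_0^t=\frac1{N_1}\sum_{i:D_i=1}\Bigl\{Y_i-\frac1{M_0}\sum_{j\in\mathcal J_{M_0}(i)}Y_j\Bigr\},\qquad
\hat\tau^t=\frac1{N_1}\sum_{i:D_i=1}\Bigl\{Y_i-\frac1{|\mathcal J(i)|}\sum_{j\in\mathcal J(i)}Y_j\Bigr\}.
\]
Both are set to zero if $N_1=0$ or $N_0<M_0$.

We compare estimators near a smooth reference law $P^*$. Let $\mathcal N_\delta$ be the set of laws for which $p$, $f_d$, $\mu_d$ and $\sigma_d^2$ $(d=0,1)$ are uniformly within $\delta$ of their values under $P^*$. For a model $\mathcal P$ with total smoothness $s=\alpha+\beta$ and a sequence of estimators $T=(T_N)$, define
\begin{align*}
\sB(T)&=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal P\cap\mathcal N_\delta}N^{s/k}\,|E_P(T_N)-\tau^t(P)|,\\
\sV(T)&=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal P\cap\mathcal N_\delta}N\,\var_P(T_N).
\end{align*}
An estimator is any measurable function of the data, and a moment that does not exist counts as infinite. The normalization of $\sB$ is the one suited to matching, as Theorem~\ref{thm:match} will show. From now on $V$ denotes the efficiency bound at $P^*$, and we call $\sV(T)-V$ the efficiency loss of $T$.

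\section{Kernel rematching estimators}\label{sec:est}

\subsection{The kernel and the pilot estimators}

We first describe estimators that approach the bound (\ref{eq:intro}). They depend on $s$, on a tuning constant $\theta>0$, and on any constant $\eta>0$ with $\eta<f_0^*<1/\eta$ on $\X$. They use no other information about $P^*$.

A \emph{filter} is a smooth, radial, compactly supported function $m$ on $\mathbb R^k$ that equals one near the origin and satisfies $(1-\|\omega\|^s)_+\le m(\omega)\le1$. Put $c(m)=(2\pi)^{-k}\int m^2$. If $v_k$ is the volume of the unit ball, then
\begin{equation}\label{eq:cks}
\inf_mc(m)=\frac1{(2\pi)^k}\int(1-\|\omega\|^s)_+^2\,d\omega
=\frac{v_k}{(2\pi)^k}\,\frac{2s^2}{(k+s)(k+2s)}=:c_{k,s}.
\end{equation}
Let $h=N^{-1/k}$. For a function $f:\X\to[\eta,1/\eta]$, define
\[
\kappa_f(x,y)=\frac1{f(y)}\sum_{\omega\in2\pi\mathbb Z^k}m\{\ell_f(x)h\omega\}\cos\{\omega\cdot(x-y)\},\qquad \ell_f=(\theta/f)^{1/s}.
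\]
This kernel is concentrated on pairs at distance of order $N^{-1/k}$, which is the distance between nearest neighbours.

Let $Q=\lceil\log^2N\rceil$ and $n=\lfloor N/\log^3N\rfloor$. In the order of the indices, set aside $2Q+1$ batches, each with $n$ treated units and $n$ controls. This uses $o(N)$ units. Write $\mathbb P_{d,q}$ for the average over group $d$ in batch $q$. Divide $\X$ into cubes of side $H=1/\lceil(N/\log^7N)^{1/k}\rceil$. Let $\Pi(x,y)$ be the kernel of the orthogonal projection of $L^2(\X)$ onto the functions that are polynomials of degree at most $\lceil s\rceil$ on each cube. Starting from $w^{(0)}=\mu^{(0)}=0$, compute, for $q=1,\dots,Q$,
\begin{align*}
w^{(q)}(x)&=w^{(q-1)}(x)+\eta\bigl[\mathbb P_{1,q}\Pi(x,X)-\mathbb P_{0,q}\{\Pi(x,X)w^{(q-1)}(X)\}\bigr],\\
\mu^{(q)}(x)&=\mu^{(q-1)}(x)+\eta\,\mathbb P_{0,Q+q}\bigl[\Pi(x,X)\{Y-\mu^{(q-1)}(X)\}\bigr].
\end{align*}
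These are gradient steps for least squares. Using a fresh batch at each step avoids the bias that comes from inverting a sample Gram matrix.

Choose $\epsilon_0>0$ such that $m\{(\theta/\eta)^{1/s}\omega\}=1$ whenever $\|\omega\|\le3\epsilon_0$. Choose a smooth radial $\chi:\mathbb R^k\to[0,1]$ that equals one near the origin and vanishes for $\|\omega\|\ge\epsilon_0$. The pilots $\hat w$ and $\hat\mu$ are obtained by multiplying the Fourier coefficients of $w^{(Q)}$ and $\mu^{(Q)}$ by $\chi(h\omega)$. The third pilot $\hat f$ is the histogram of the controls in the last batch, on cubes of side $1/\lceil N^{1/(2k)}\rceil$, truncated to $[\eta,1/\eta]$.

\subsection{The estimator}

Let $\mathcal I_1$ and $\mathcal I_0$ index the remaining $n_1$ treated units and $n_0$ controls. The kernel rematching estimator is
\[
\hat\tau^t_{\kr}=\frac1{n_1}\sum_{i\in\mathcal I_1}\{Y_i-\hat\mu(X_i)\}-\frac1{n_0}\sum_{j\in\mathcal I_0}W_j\{Y_j-\hat\mu(X_j)\},
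\]
where
\[
W_j=\hat w(X_j)+\frac1{n_1}\sum_{i\in\mathcal I_1}\kappa_{\hat f}(X_i,X_j)
-\frac1{n_0-1}\sum_{l\in\mathcal I_0\setminus\{j\}}\hat w(X_l)\kappa_{\hat f}(X_l,X_j).
\]
It is set to zero if either group has fewer than $(2Q+1)n+2$ units. The first sum in $W_j$ matches treated units to control $j$. The second sum matches the other controls to $j$ and removes the weight that they already supply. Some weights may be negative. The purpose of this estimator is to show that the bound is exact, and we make no claim about it in small samples.

\section{Asymptotic properties}\label{sec:asy}

\subsection{The exact bound}

Regularity conditions are listed in Section~\ref{sec:ass}. Assumption~\ref{a:ref} says that $P^*$ is smooth and has overlap. Assumption~\ref{a:sob} defines the Sobolev model. In it, $w-w^*$ and $\mu_0-\mu_0^*$ have Sobolev seminorms of orders $\alpha,\beta>0$ bounded by $R_1$ and $R_2$, and $f_0$ is H\"older continuous of a small order. With all quantities evaluated at $P^*$, put
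\begin{equation}\label{eq:Lambda}
\Omega(x)=\frac{\sigma_0^2(x)\,e(x)}{p^2\{1-e(x)\}^2},\qquad
\Lambda=c_{k,s}\int_\X\Omega(x)f_0(x)^{k/s}\,dx .
\end{equation}

\begin{theorem}[Efficiency bound under a bias constraint]\label{thm:main}
Suppose Assumptions~\ref{a:ref} and~\ref{a:sob} hold, and let $0<b<\infty$.
\begin{enumerate}
\item Every sequence of estimators with $\sB(T)\le b$ satisfies $\sV(T)\ge V+\Lambda(R_1R_2/b)^{k/s}$.
\item For $\theta=b/(R_1R_2)$ and any filter $m$,
\[
\sB(\hat\tau^t_{\kr})\le b,\qquad
\sV(\hat\tau^t_{\kr})\le V+\frac{c(m)}{c_{k,s}}\,\Lambda\left(\frac{R_1R_2}{b}\right)^{k/s}.
\]
\end{enumerate}
Consequently,
\[
\inf\{\sV(T):\sB(T)\le b\}=V+\Lambda\left(\frac{R_1R_2}{b}\right)^{k/s}.
\]
\end{theorem}

Hahn's bound is the limit of this curve as $b\to\infty$. An estimator with $\sV(T)\le V$ must have $\sB(T)=\infty$, and an estimator with $\sB(T)=0$ must have $\sV(T)=\infty$. Both statements hold however large $\alpha$ and $\beta$ are. Halving the bias multiplies the least possible loss by $2^{k/s}$. For example, take $k=1$ and $\alpha=\beta=1$, and let $P^*$ have a uniform covariate, a constant propensity score and a constant $\sigma_0^2$. The least possible loss is then
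\[
\frac{8}{15\pi}\,\frac{\sigma_0^2}{p(1-p)^2}\left(\frac{R_1R_2}{b}\right)^{1/2}.
\]

The second term has a simple source. Oscillations of $w$ and $\mu_0$ on the scale $N^{-1/k}$ move $\tau^t$ by an amount of order $N^{-s/k}$ when they are correlated. An estimator with a bias of this order has to respond to that correlation. It can do so only through pairs of neighbouring units, and the noise in these pairs is orthogonal to the average of the influence function.

At the boundary $s=k/2$ of $N^{1/2}$-consistent estimation \citep{r09,lmnr}, the theorem also bounds the mean squared error. Define $\mathsf R(T)$ in the same way as $\sV(T)$, with the mean squared error in place of the variance.

\begin{corollary}\label{cor:crit}
Suppose Assumptions~\ref{a:ref} and~\ref{a:sob} hold with $\alpha+\beta=k/2$. Then
\[
V<\tfrac12\bigl\{V+(V^2+4\Lambda R_1^2R_2^2)^{1/2}\bigr\}\le\inf_T\mathsf R(T)\le V+2\Lambda^{1/2}R_1R_2 .
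\]
\end{corollary}

\subsection{Matching and rematching}

Matching is usually studied under Lipschitz or H\"older conditions. Assumption~\ref{a:hol} defines the corresponding model. In it, $f_0$ and $f_1$ are H\"older of order $\alpha\in(0,1]$, and $\mu_0$ is H\"older of order $\beta\in(0,1]$. In this subsection $\sB$ and $\sV$ refer to that model.

\begin{theorem}[Lower bound for H\"older classes]\label{thm:holder}
Suppose Assumptions~\ref{a:ref} and~\ref{a:hol} hold. There is $c>0$, depending only on $k,\alpha,\beta$ and $P^*$, such that for every $0<b<\infty$ and every sequence of estimators with $\sB(T)\le b$,
\[
\sV(T)\ge V+c\,(R_1R_2/b)^{k/s}.
\]
\end{theorem}

\begin{theorem}[Bias and variance of matching]\label{thm:match}
Suppose Assumptions~\ref{a:ref} and~\ref{a:hol} hold. There is $C<\infty$ such that, for every fixed $M_0\ge1$,
\begin{enumerate}
\item $\sB(\hat\tau_0^t)\le CM_0^{s/k}$;
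\item $\sV(\hat\tau_0^t)\le V+C/M_0$;
\item $\sB(\hat\tau^t)\le CM_0^{s/k}$.
\end{enumerate}
\end{theorem}

For simple matching, the bias order with $s=2$ appears under stronger smoothness in \citet{ai} and \citet{vty}, and the loss of order $1/M_0$ was computed for $k=1$ by \citet{ai}. We need versions that are uniform over the model and explicit in $M_0$. Together, the two theorems answer the question raised in the introduction.

\begin{corollary}\label{cor:match}
Suppose Assumptions~\ref{a:ref} and~\ref{a:hol} hold. There are $c,C>0$, not depending on $M_0$, with the following properties.
\begin{enumerate}
\item For simple matching, $cM_0^{s/k}\le\sB(\hat\tau_0^t)\le CM_0^{s/k}$ and $c/M_0\le\sV(\hat\tau_0^t)-V\le C/M_0$. For rematching, $\sV(\hat\tau^t)-V\ge c/M_0$.
\item If $0<K<\infty$ and $\sB(T)\le K\,\sB(\hat\tau_0^t)$, then
\[
\sV(T)-V\ge cK^{-k/s}\{\sV(\hat\tau_0^t)-V\}.
\]
\end{enumerate}
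\end{corollary}

\begin{remark}\label{rem:scope}
The lower bounds allow $T$ to depend on $P^*$, and they carry over to every larger model, including classes of non-periodic functions. The upper bounds are proved only for periodic covariates. All results concern the unconditional mean and variance of an estimator, rather than its limiting distribution or its bias given the covariates. We require $\alpha>0$, so we make no claim about classes in which the propensity score has no smoothness.
\end{remark}

\section{Conclusion}

For the effect on the treated in a periodic Sobolev model, we have found the smallest variance that is compatible with a given bias at the nearest neighbour scale. On H\"older classes of orders at most one, the efficiency loss of simple matching is within a constant factor of the loss that its bias forces on every estimator. Rematching and related refinements can therefore improve constants in these classes, but they cannot reach the semiparametric bound while keeping the order of the bias. We do not know the exact constant for H\"older classes, for estimators with nonnegative weights, or for the effect in the whole population.

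\section*{Supplementary Material}
Sections~S1--S3 give the assumptions, the proofs, and the standard results that the proofs use.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Assumptions}\label{sec:ass}

Distances on $\X$ are periodic Euclidean distances, and $B(x,r)$ is an open ball. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and the norm of $L^2(\X)$. For a function $v$ with Fourier coefficients $v_\omega$, let
\[
|v|_\alpha^2=\sum_{\omega\in2\pi\mathbb Z^k}\|\omega\|^{2\alpha}|v_\omega|^2,\qquad
[v]_\gamma=\sup_{x\ne y}\frac{|v(x)-v(y)|}{\|x-y\|^\gamma}.
\]

\begin{assumption}\label{a:ref}
The observations are independent and identically distributed, $|Y|\le1$, and $D$ is independent of $Y(0)$ given $X$. Under $P^*$, we have $0<p<1$, the functions $f_0,f_1,\mu_0,\mu_1,\sigma_0^2$ are infinitely differentiable on the periodic cube $\X$, and $f_0,f_1,\sigma_0^2$ are positive.
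\end{assumption}

\begin{assumption}[Sobolev model]\label{a:sob}
For fixed $\alpha,\beta,R_1,R_2>0$ and $0<\gamma<\min(\alpha,1)$, the model $\mathcal P$ consists of all laws with
\[
|w-w^*|_\alpha\le R_1,\qquad|\mu_0-\mu_0^*|_\beta\le R_2,\qquad[f_0-f_0^*]_\gamma\le1 .
\]
\end{assumption}

\begin{assumption}[H\"older model]\label{a:hol}
For fixed $\alpha,\beta\in(0,1]$ and $R_1,R_2>0$, the model $\mathcal P$ consists of all laws with
\[
[f_d-f_d^*]_\alpha\le R_1\quad(d=0,1),\qquad[\mu_0-\mu_0^*]_\beta\le R_2 .
\]
\end{assumption}

Unconfoundedness only gives $\tau^t$ its causal meaning. It does not restrict the law of $(Y,D,X)$.

\section{Proof}

Constants $c,C>0$ may change from line to line and never depend on $N$. A quantity is called negligible if it is $O(N^{-r})$ for every $r$. For a function $A(x,\omega)$, write $A^\vee(x,z)=(2\pi)^{-k}\int A(x,\omega)e^{i\omega\cdot z}d\omega$. By Poisson summation, $\sum_\omega A(x,h\omega)e^{i\omega\cdot z}$ is the periodization in $z$ of $h^{-k}A^\vee(x,z/h)$. If $A$ is smooth and compactly supported in $\omega$, then $A^\vee$ and its derivatives in $z$ decay faster than any power of $\|z\|$.

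\subsection{A general lower bound}

In this subsection and the next, plain symbols refer to $P^*$, and symbols with a tilde refer to a perturbed law $\tilde P$. Let $d\nu=(2\pi)^{-k}dx\,d\omega$ on $\X\times\mathbb R^k$. Call $\lambda$ \emph{admissible} if $\int\|\omega\|^s\lambda\,d\nu=1$ and $\lambda=\lambda_0^2$, where $\lambda_0(x,\omega)$ is real, smooth, even in $\omega$, and compactly supported in $\{\omega\ne0\}$. For $L>0$ and a standard normal $Z$, put
\[
\psi(z)=L\tanh(z/L),\qquad c_L=E\{\psi(Z)^2\},\qquad d_L=4E[\{1-\psi'(Z)\}^2].
\]
Then $0<c_L<1$. As $L\to\infty$, we have $c_L\to1$ and $d_L\to0$.

\begin{lemma}\label{lem:low}
Suppose Assumption~\ref{a:ref} holds. Fix $\alpha,\beta,r_1,r_2,\ell,L>0$ and an admissible $\lambda$. There are sets of laws $\mathcal Q_N$ with the following properties.
\begin{enumerate}
\item Uniformly over $\tilde P\in\mathcal Q_N$, we have $\|d\tilde P/dP^*-1\|_\infty\to0$ and
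\[
|\tilde w-w|_\alpha\le r_1+o(1),\quad|\tilde\mu_0-\mu_0|_\beta\le r_2+o(1),\quad[\tilde f_0-f_0]_\gamma\to0
\]
for $0<\gamma<\min(\alpha,1)$. If $\alpha,\beta\le1$, then also $[\tilde f_d-f_d]_\alpha\le C_1r_1+o(1)$ and $[\tilde\mu_0-\mu_0]_\beta\le C_1r_2+o(1)$. The constant $C_1$ does not depend on $r_1,r_2,\ell$.
\item Suppose that, for all large $N$, the estimator $T_N$ has absolute bias at most $bN^{-s/k}$ and variance at most $v/N$ on $\mathcal Q_N$. Then
\begin{equation}\label{eq:low}
v\ge V+\ell^{-k}\,\frac{\bigl\{c_L\int f_0\lambda\,d\nu-b\ell^{-s}/(r_1r_2)\bigr\}_+^2}{\int f_0^2\lambda^2\Omega^{-1}d\nu+C_2d_L}.
\end{equation}
The constant $C_2$ does not depend on $r_1,r_2,\ell,L$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a submodel.} For small bounded functions $a,u$ and $0\le t\le t_N=1/\log N$, let $d\tilde P=q\,dP^*$, where
\[
q=1+\zeta_a+t\{1+(1-D)\zeta_a\}\varphi+\xi_u,
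\]
\[
\zeta_a=\frac{a(X)\{D-e(X)\}}{w(X)},\qquad \xi_u=\frac{(1-D)u(X)\{Y-\mu_0(X)\}}{\sigma_0^2(X)}.
\]
Each term after the first has mean zero, so $\tilde P$ is a probability law. No term of $q$ involves both $a$ and $u$. Put $g=1-ea/w$ and $\vartheta=(\mu_1-\mu_0-\tau^t)/p$. Integration over $Y$ gives
\begin{equation}\label{eq:comp}
\begin{aligned}
\tilde p&=p+p\int(1-e)f_0a,&\qquad(1-\tilde p)\tilde f_0&=(1-p)f_0g,\\
\tilde p\tilde f_1&=pf_0(wg+a+tw\vartheta),&\tilde\mu_0&=\mu_0-\frac{tw\sigma_0^2}{1-p}+\frac ug .
\end{aligned}
\end{equation}
The law of $(D,X)$ and the law of the treated outcomes do not depend on $u$. Hence, for a quantity $\tau_0(t,a)$ that does not depend on $u$,
\begin{equation}\label{eq:tau}
\tilde\tau^t=\tau_0(t,a)-\int\frac{\tilde f_1u}{g},\qquad
\tilde\tau^t=\tau^t+tV+O(t^2+\|a\|_\infty+\|u\|_\infty).
\end{equation}
For the second formula, note that at $a=u=0$ the derivative in $t$ at zero is $\int f_1\{p\vartheta^2+\sigma_1^2/p+w\sigma_0^2/(1-p)\}=V$.

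\emph{Step 2: wave packets.} In this proof let $h=1/\lceil N^{1/k}/\ell\rceil$, so that $Nh^k\to\ell^k$. Fix $\varepsilon$ such that $1/\varepsilon$ is an integer and $\lambda$ is supported in $\{\|\omega\|<\pi/\varepsilon\}$. Let $x_1,\dots,x_J$ be the grid in $\X$ with spacing $\varepsilon h$. Put
\[
A=r_1\lambda_0\|\omega\|^{(\beta-\alpha)/2},\qquad U=r_2\lambda_0\|\omega\|^{(\alpha-\beta)/2}.
\]
Let $a_j$ and $u_j$ be the periodizations of the real functions
\[
x\mapsto\varepsilon^{k/2}h^\alpha A^\vee\{x_j,(x-x_j)/h\},\qquad
x\mapsto\varepsilon^{k/2}h^\beta U^\vee\{x_j,(x-x_j)/h\}.
\]
They integrate to zero and decay rapidly in $\|x-x_j\|/h$. Parseval's identity and Riemann sums give
\begin{equation}\label{eq:lim1}
\sum_j|a_j|_\alpha^2\to r_1^2,\qquad\sum_j|u_j|_\beta^2\to r_2^2,\qquad
h^{-s}\sum_j\int f_0a_ju_j\to r_1r_2\int f_0\lambda\,d\nu .
\end{equation}
For continuous functions $I_1,I_2$ on $\X$, we also have
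\begin{equation}\label{eq:lim2}
h^{-2s-k}\sum_{j,l}\Bigl(\int I_1a_ja_l\Bigr)\Bigl(\int I_2u_ju_l\Bigr)\to r_1^2r_2^2\int I_1I_2\lambda^2\,d\nu .
\end{equation}
To see this, let $x_l-x_j=\varepsilon hy$ with $y\in\mathbb Z^k$ fixed. Then, uniformly in $j$,
\[
\int I_1a_ja_l=\varepsilon^kh^{2\alpha+k}\{I_1(x_j)(A^2)^\vee(x_j,\varepsilon y)+o(1)\},
\]
and likewise for $u$. Rapid decay in $y$ justifies summing these limits. The Fourier transform of $(A^2)^\vee(U^2)^\vee$ is supported in $\{\|\omega\|<2\pi/\varepsilon\}$. Poisson summation therefore gives
\[
\varepsilon^k\sum_y(A^2)^\vee(x,\varepsilon y)\,(U^2)^\vee(x,\varepsilon y)=(2\pi)^{-k}\int A^2U^2\,d\omega .
\]
The remaining sum over $j$ is a Riemann sum, and (\ref{eq:lim2}) follows.

For $z\in\mathbb R^J$, put $a^\circ(z)=\sum_j\psi(z_j)a_j$ and $u^\circ(z)=\sum_j\psi(z_j)u_j$. Choose a smooth $\Upsilon:\mathbb R\to[0,1]$ that equals one on $[0,(1+c_L)/2]$ and zero on $[1,\infty)$. Define
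\[
a(z)=\Upsilon\{|a^\circ(z)|_\alpha^2/r_1^2\}\,a^\circ(z),\qquad
u(z)=\Upsilon\{|u^\circ(z)|_\beta^2/r_2^2\}\,u^\circ(z).
\]
These maps are smooth and odd, and they satisfy $|a(z)|_\alpha\le r_1$ and $|u(z)|_\beta\le r_2$. Let $\mathcal Q_N$ consist of the laws with parameters $\{t,a(z),u(z')\}$, where $t\in[0,t_N]$ and $z,z'\in\mathbb R^J$. It contains $P^*$.

Let $Z$ be standard normal in $\mathbb R^J$. By (\ref{eq:lim1}), $E|a^\circ(Z)|_\alpha^2\to c_Lr_1^2$. The function $\|\omega\|^\alpha A$ is smooth, so the Sobolev inner product of $a_j$ and $a_l$ is at most $Ch^k(1+\|x_j-x_l\|/h)^{-k-1}$ in absolute value. Changing one coordinate of $z$ thus changes $|a^\circ(z)|_\alpha^2$ by at most $Ch^k$. The same holds for $u^\circ$. By the bounded differences inequality,
\begin{equation}\label{eq:cut}
\pr(a=a^\circ\text{ and }u=u^\circ\text{ in a neighbourhood of }Z)\ge1-Ce^{-cN}.
\end{equation}

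\emph{Step 3: proof of part 1.} Say that a function has size $K$ if its derivatives of every order $r\ge0$ are $O(Kh^{-r})$. By interpolation, such a function has Sobolev seminorm $O(Kh^{-\rho})$ of each order $\rho>0$, and H\"older seminorm $O(Kh^{-\rho})$ of each order $\rho\le1$. Since $\psi$ is bounded, $a$ has size $r_1h^\alpha$ and $u$ has size $r_2h^\beta$. This holds uniformly in $z,z'$, with constants that do not depend on $r_1,r_2,\ell$. Also $1/g-1$ has size $h^\alpha$. Each $a_j$ integrates to zero and $(1-e)f_0$ is Lipschitz, so $\tilde p-p=O(h^{\alpha+1})$. By (\ref{eq:comp}),
\[
\tilde w=\{1+O(h^{\alpha+1})\}\{w+a+tw\vartheta+(a+tw\vartheta)(1/g-1)\},
\]
where the first factor is constant in $x$. The last product has size $(h^\alpha+t)h^\alpha$, so $|\tilde w-w-a|_\alpha\to0$. Similarly $u(1/g-1)$ has size $h^{\alpha+\beta}$, so $|\tilde\mu_0-\mu_0-u|_\beta\to0$. The H\"older bounds follow from (\ref{eq:comp}) in the same way, and $q\to1$ uniformly.

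\emph{Step 4: two orthogonal scores.} Let $F(t,z,z')$ be the mean of $T_N$ under $\tilde P$. Since $T_N$ is integrable under $P^*$, the function $F$ is smooth with bounded derivatives, and we may differentiate under the integral. The mixed derivatives $\partial_{z_j}\partial_{z_j'}q$ vanish. Hence
\[
\partial_tF=\tilde E(T_NS_1),\qquad\sum_j\partial_{z_j}\partial_{z'_j}F=\tilde E(T_NS_2),
\]
where
\[
S_1=\sum_i\frac{\partial_tq(O_i)}{q(O_i)},\qquad
S_2=\sum_{i\ne l}\Gamma(O_i,O_l),\qquad
\Gamma(o,o')=\sum_j\frac{\partial_{z_j}q(o)}{q(o)}\,\frac{\partial_{z'_j}q(o')}{q(o')}.
\]
Each ratio has mean zero under $\tilde P$. Thus $S_1$ and $S_2$ are centred and orthogonal, and Bessel's inequality gives
\[
\frac vN\ge\frac{\{\tilde E(T_NS_1)\}^2}{\tilde E(S_1^2)}+\frac{\{\tilde E(T_NS_2)\}^2}{\tilde E(S_2^2)},
\]
with $0/0=0$. Now let $t$ and $\rho$ be independent and uniform on $[0,t_N]$ and $[-1,1]$. Given them, let the pairs $(z_j,z_j')$ be independent, with standard normal coordinates of correlation $\rho$. Write $\mathbb E$ for this average. By the Cauchy--Schwarz inequality,
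\begin{equation}\label{eq:bessel}
\frac vN\ge\frac{(\mathbb E\,\partial_tF)^2}{\mathbb E\tilde E(S_1^2)}
+\frac{(\mathbb E\sum_j\partial_{z_j}\partial_{z'_j}F)^2}{\mathbb E\tilde E(S_2^2)}.
\end{equation}

\emph{Step 5: the numerators.} By the bias bound and (\ref{eq:tau}),
\[
\mathbb E\,\partial_tF=t_N^{-1}\,\mathbb E\{F(t_N,z,z')-F(0,z,z')\}\to V .
\]
By Price's identity (\ref{eq:price}),
\[
\mathbb E\sum_j\partial_{z_j}\partial_{z'_j}F=\tfrac12E\{F(t,Z,Z)-F(t,Z,-Z)\}.
\]
Replacing $F$ by $\tilde\tau^t$ changes the right side by at most $bN^{-s/k}$. The term $\tau_0$ in (\ref{eq:tau}) then cancels. Because $u$ is odd, what remains is $-E\int\tilde f_1u/g$, evaluated at $a=a(Z)$ and $u=u(Z)$. By (\ref{eq:comp}) and Step~3,
\[
\tilde f_1/g=f_1(1+t\vartheta)+f_0a+o(h^\alpha)
\]
uniformly. The first term contributes nothing, since $Eu(Z)=0$. Using (\ref{eq:lim1}) and (\ref{eq:cut}) for the second term, we obtain
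\[
\Bigl|\mathbb E\sum_j\partial_{z_j}\partial_{z'_j}F\Bigr|\ge h^s\Bigl\{c_Lr_1r_2\int f_0\lambda\,d\nu-b\ell^{-s}+o(1)\Bigr\}.
\]

\emph{Step 6: the denominators.} We have $\tilde E(S_1^2)=N\{V+o(1)\}$ uniformly. Put $G(x,x')=\sum_j\partial_{z_j}a(x)\,\partial_{z_j'}u(x')$. Up to a factor that tends to one uniformly, $\Gamma(O,O')$ equals
\[
G(X,X')\,\frac{D-e(X)}{w(X)}\,\frac{(1-D')\{Y'-\mu_0(X')\}}{\sigma_0^2(X')}.
\]
Under $P^*$ this function is orthogonal to the one obtained by exchanging $O$ and $O'$, because $Y'-\mu_0(X')$ has conditional mean zero for a control. Since $q\to1$ uniformly,
\[
\tilde E(S_2^2)=\{1+o(1)\}N^2\iint G(x,x')^2I_1(x)I_2(x')\,dx\,dx',
\]
where $I_1=(1-p)f_0e/w^2$ and $I_2=(1-p)f_0/\sigma_0^2$. The identity $w=(1-p)e/\{p(1-e)\}$ gives $I_1I_2=f_0^2/\Omega$.

The function $G$ is bounded by a power of $N$. By (\ref{eq:cut}), we may therefore replace it by $\sum_j\varpi_ja_j(x)u_j(x')$, where $\varpi_j=\psi'(z_j)\psi'(z_j')$. Given $\rho$, the $\varpi_j$ are independent and identically distributed in $[0,1]$, with variance at most $d_L$. The conditional mean of the double integral is then
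\[
(E\varpi_1)^2\sum_{j,l}\Bigl(\int I_1a_ja_l\Bigr)\Bigl(\int I_2u_ju_l\Bigr)
+\var(\varpi_1)\sum_j\Bigl(\int I_1a_j^2\Bigr)\Bigl(\int I_2u_j^2\Bigr).
\]
The last sum is at most $C_2r_1^2r_2^2h^{2s+k}$. By (\ref{eq:lim2}),
\[
\mathbb E\tilde E(S_2^2)\le N^2h^{2s+k}r_1^2r_2^2\Bigl\{\int f_0^2\lambda^2\Omega^{-1}d\nu+C_2d_L+o(1)\Bigr\}.
\]
Substituting these bounds in (\ref{eq:bessel}) and using $Nh^k\to\ell^k$ gives (\ref{eq:low}).
\end{proof}

\subsection{Proof of part 1 of Theorem~\ref{thm:main} and of Theorem~\ref{thm:holder}}

We may assume $\sV(T)<\infty$. Take $b'>b$ and $v>\sV(T)$. For some $\delta>0$ and all large $N$, the absolute bias is at most $b'N^{-s/k}$ and the variance is at most $v/N$ on $\mathcal P\cap\mathcal N_\delta$. Also $\mathcal Q_N\subset\mathcal N_\delta$ for large $N$. Letting $b'\downarrow b$ and $v\downarrow\sV(T)$, we see that (\ref{eq:low}) holds with $v=\sV(T)$ whenever $\mathcal Q_N\subset\mathcal P$ for large $N$.

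In the Sobolev model this inclusion holds if $r_1<R_1$ and $r_2<R_2$. Take $\ell=1$, and let $L\to\infty$, $r_1\uparrow R_1$ and $r_2\uparrow R_2$. With $\theta=b/(R_1R_2)$, the normalization of $\lambda$ gives
\[
\sV(T)-V\ge\frac{\bigl\{\int(f_0-\theta\|\omega\|^s)\lambda\,d\nu\bigr\}_+^2}{\int f_0^2\lambda^2\Omega^{-1}d\nu}.
\]
The right side is unchanged when $\lambda$ is multiplied by a positive constant, so the normalization may be dropped. Let $\lambda$ tend to $\Omega f_0^{-2}(f_0-\theta\|\omega\|^s)_+$ almost everywhere, boundedly and with supports in a fixed compact set. The ratio tends to
\[
\int\Omega\,(1-\theta\|\omega\|^s/f_0)_+^2\,d\nu=c_{k,s}\,\theta^{-k/s}\int\Omega f_0^{k/s}=\Lambda\theta^{-k/s}.
\]
This proves part 1 of Theorem~\ref{thm:main}.

In the H\"older model, fix one admissible $\lambda$, and take $L=1$, $r_1=R_1/(2C_1)$ and $r_2=R_2/(2C_1)$. The inclusion then holds for every $\ell$. Choose $\ell$ such that $b\ell^{-s}/(r_1r_2)=\frac12c_L\int f_0\lambda\,d\nu$. Then (\ref{eq:low}) gives $\sV(T)-V\ge c\ell^{-k}$, and $\ell^{-k}$ is a constant multiple of $(R_1R_2/b)^{k/s}$. This proves Theorem~\ref{thm:holder}.\qed

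\subsection{Proof of part 2 of Theorem~\ref{thm:main}}

Here $h=N^{-1/k}$, and plain symbols refer to a law $P\in\mathcal P\cap\mathcal N_\delta$. We take $\delta$ so small that $\eta\le f_0\le1/\eta$ and $p$ is bounded away from zero and one. All bounds are uniform in $P$.

A \emph{symbol} is a real function $A(x,\omega)=A_0(x)+A_1(x,\omega)$, where $A_1$ is even, smooth and compactly supported in $\omega$. We require $A_0$, $A_1$ and all derivatives of $A_1$ in $\omega$ to be bounded and H\"older of order $\gamma$ in $x$. Define
\[
\Op(A)v(x)=\sum_\omega A(x,h\omega)v_\omega e^{i\omega\cdot x}.
\]
The next lemma is an elementary case of the semiclassical calculus \citep{zw}.

\begin{lemma}\label{lem:op}
For symbols $A$ and $A'$, in the operator norm on $L^2(\X)$,
\[
\Op(A)\Op(A')=\Op(AA')+O(h^\gamma),\qquad\|\Op(A)\|\le\sup|A|+o(1).
\]
Both statements are uniform over symbols with common supports and bounds.
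\end{lemma}

\begin{proof}
We have $\Op(A)v(x)=\int v(x-hz)\,\mathsf a_x(dz)$, where $\mathsf a_x$ has an atom $A_0(x)$ at zero and the density $A_1^\vee(x,z)$. There is a positive measure $\mathsf m$, with finite mass and first moment, such that $|\mathsf a_x|\le\mathsf m$ and $|\mathsf a_x-\mathsf a_y|\le\|x-y\|^\gamma\mathsf m$. The same holds for $A'$. Now
\[
\Op(A)\Op(A')v(x)=\iint v(x-hz-hz')\,\mathsf a'_{x-hz}(dz')\,\mathsf a_x(dz).
\]
Replacing $\mathsf a'_{x-hz}$ by $\mathsf a'_x$ gives $\Op(AA')v(x)$. The error is bounded by the convolution of $|v|$ with a measure of mass $O(h^\gamma)$. This proves the first statement. The same replacement, together with evenness, shows that the adjoint of $\Op(A)$ is $\Op(A)+O(h^\gamma)$. For $K>\sup|A|$, the function $A''=(K^2-A^2)^{1/2}$ is a symbol. Therefore
\[
\|\Op(A)v\|_2^2+\|\Op(A'')v\|_2^2=\{K^2+O(h^\gamma)\}\|v\|_2^2,
\]
which gives the second statement.
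\end{proof}

We condition on $D_1,\dots,D_N$ and suppose that both groups are large enough for the estimator to be defined. The three pilots are then independent, and their laws do not depend on $D_1,\dots,D_N$. Put $\bar w=E\hat w$ and $\bar\mu=E\hat\mu$.

\begin{lemma}\label{lem:pilot}
For large $N$, all $x\in\X$ and all $v\in L^2(\X)$,
\[
E\{\hat w(x)^2\}\le C,\quad\|w-\bar w\|_2\le CH^\alpha,\quad
\var\langle\hat w,v\rangle\le\frac{C\|v\|_2^2}n,\quad E\|\hat w-w\|_2^2\le\frac C{\log^4N}.
\]
The same bounds hold for $(\hat\mu,\bar\mu,\mu_0)$ with $\beta$ in place of $\alpha$. Moreover, $E\|\hat f-f_0\|_\infty\le CN^{-c}$.
\end{lemma}

\begin{proof}
On the range of $\Pi$, the operator $\mathcal Gv=\Pi(f_0v)$ is self-adjoint, acts on each cube separately, and has spectrum in $[\eta,1/\eta]$. Thus $\|I-\eta\mathcal G\|\le1-\eta^2$. Let $w_H=\mathcal G^{-1}\Pi f_1$, which is the projection of $w$ onto this range in $L^2(f_0)$. Norms on polynomials of a fixed degree are equivalent, so $\|w_H\|_\infty\le C$ and $\|\Pi(x,\cdot)\|_2^2\le CH^{-k}$.

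We have $\|w-w_H\|_2\le CH^\alpha$. Indeed, the part of $w$ with frequencies above $1/H$ has norm at most $H^\alpha|w|_\alpha$. The other part has seminorm at most $H^{\alpha-r}|w|_\alpha$ of order $r=\lceil s\rceil+1$, and (\ref{eq:bh}) applies to it.

The recursion can be written as
\[
w^{(q)}-w_H=(I-\eta\mathcal G)(w^{(q-1)}-w_H)+\eta\Delta_q,
\]
where the $\Delta_q$ are martingale differences with
\[
E(\langle\Delta_q,v\rangle^2\mid\text{earlier batches})\le\frac Cn\int\{1+(w^{(q-1)})^2\}(\Pi v)^2 .
\]
Fix a cube, and let $y_q$ be the expected average of $(w^{(q)}-w_H)^2$ over it. Summing the last bound over an orthonormal basis of polynomials on the cube gives
\[
y_q\le(1-\eta^2)^2y_{q-1}+C(1+y_{q-1})/(nH^k).
\]
Since $nH^k\sim\log^4N$, the $y_q$ are uniformly bounded. Hence $E\{w^{(q)}(x)^2\}\le C$ for all $q$ and $x$. Next,
\[
w^{(Q)}-Ew^{(Q)}=\eta\sum_{q=1}^Q(I-\eta\mathcal G)^{Q-q}\Delta_q,
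\]
so $\var\langle w^{(Q)},v\rangle\le C\|v\|_2^2/n$. Taking $v=\Pi(x,\cdot)$ gives $\var\{w^{(Q)}(x)\}\le C/\log^4N$. Also $\|Ew^{(Q)}-w_H\|_2\le C(1-\eta^2)^Q$, which is negligible.

The operator $\Op(\chi)$ is convolution with a kernel of bounded $L^1$ norm, and $\|w-\Op(\chi)w\|_2\le Ch^\alpha\le CH^\alpha$. The four bounds for $\hat w$ follow. The proof for $\hat\mu$ is the same, with $\Pi(f_0\mu_0)$ in place of $\Pi f_1$. Finally, the histogram has bias $O(N^{-\gamma/(2k)})$. By Bernstein's inequality it is uniformly within $N^{-1/5}$ of its mean outside an event of negligible probability, and truncation can only reduce its error.
\end{proof}

Let $\bar\kappa$ be the periodization of $Ch^{-k}(1+\|z\|/h)^{-k-2}$. Then $\int\bar\kappa\le C$ and $\|\bar\kappa\|_2^2\le CN$. For functions $f,f'$ with values in $[\eta,1/\eta]$, the rapid decay of $m^\vee$ and its gradient gives
\begin{equation}\label{eq:env}
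|\kappa_f(x,y)|\le\bar\kappa(x-y),\qquad
|\kappa_f-\kappa_{f'}|(x,y)\le\bar\kappa(x-y)\{|f-f'|(x)+|f-f'|(y)\}.
\end{equation}
Let $\mathcal K_f$ be the integral operator with kernel $\kappa_f$, and put $\mathcal L_fv=f_0\{v-\mathcal K_f(f_0v)\}$. These operators are uniformly bounded on $L^2(\X)$. Put $\delta_w=w-\hat w$ and $\delta_\mu=\mu_0-\hat\mu$, with means $\bar\delta_w$ and $\bar\delta_\mu$. Taking expectations in the definition of the estimator gives
\begin{equation}\label{eq:cm}
E(\hat\tau^t_{\kr}\mid\text{pilots})-\tau^t=\langle\delta_w,\mathcal L_{\hat f}\delta_\mu\rangle .
\end{equation}
In particular, the mean of the estimator does not depend on the group sizes, and its second moment is bounded by a power of $N$. The event $|N_1/N-p|>N^{-1/4}$ has negligible probability, so we may work on its complement.

\emph{Bias.} By independence, Lemma~\ref{lem:pilot} and (\ref{eq:env}), the bias is
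\[
\langle\bar\delta_w,\mathcal L_{f_0}\bar\delta_\mu\rangle+O(N^{-c}H^s),\qquad\text{where}\quad
\mathcal L_{f_0}=\Op[f_0\{1-m(\ell_{f_0}\omega)\}].
\]
Choose $\epsilon_1>3\epsilon_0$ such that $m(\ell_{f_0}\omega)=0$ whenever $\|\omega\|\ge\epsilon_1$. Then $\ell_{f_0}\epsilon_1\ge1$. Choose a radial function $\varrho$, all of whose positive powers are smooth, with the following properties. It satisfies $0\le\varrho\le\|\omega\|$ and vanishes for $\|\omega\|\le\epsilon_0$. It equals $\|\omega\|$ for $2\epsilon_0\le\|\omega\|\le\epsilon_1$. Beyond $\epsilon_1$, it is at least $\epsilon_1$ and is eventually constant. Then
\[
A=f_0\{1-m(\ell_{f_0}\omega)\}/\varrho^s,
\]
defined as zero for $\|\omega\|\le3\epsilon_0$, is a symbol. Since $1-m\le\min(1,\|\omega\|^s)$, we have $0\le A\le f_0\ell_{f_0}^s=\theta$. By Lemma~\ref{lem:op},
\[
\mathcal L_{f_0}=\Op(\varrho^\alpha)\Op(A)\Op(\varrho^\beta)+O(h^\gamma),\qquad\|\Op(A)\|\le\theta+o(1).
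\]
The self-adjoint operator $\Op(\varrho^\alpha)$ annihilates $\bar w$, because $\varrho\chi=0$. Its value at the smooth function $w^*$ has negligible norm. Hence
\[
\|\Op(\varrho^\alpha)\bar\delta_w\|_2\le h^\alpha\{R_1+o(1)\},\qquad
\|\Op(\varrho^\beta)\bar\delta_\mu\|_2\le h^\beta\{R_2+o(1)\},
\]
the second bound following in the same way. The absolute bias is therefore at most
\[
\{\theta R_1R_2+o(1)\}h^s+O\{(N^{-c}+h^\gamma)H^s\}.
\]
Since $H/h$ is bounded by a power of $\log N$, we obtain $\sB(\hat\tau^t_{\kr})\le b$.

\emph{Variance of the conditional mean.} Given $\hat f$, Lemma~\ref{lem:pilot} bounds the variance of (\ref{eq:cm}) by
\[
Cn^{-1}(E\|\delta_\mu\|_2^2+\|\bar\delta_w\|_2^2)=O\{1/(N\log N)\}.
\]
It remains to treat $\Phi(\hat f)=\langle\bar\delta_w,\mathcal L_{\hat f}\bar\delta_\mu\rangle$. The functions $\bar\delta_w$ and $\bar\delta_\mu$ are bounded. With $\Psi=|\bar\delta_w|+|\bar\delta_\mu|$, (\ref{eq:env}) thus gives $|\Phi(f)-\Phi(f')|\le C\int\Psi|f-f'|$. Replacing one observation of the last batch changes $\Phi(\hat f)$ by at most $C/n$ times the sum of the averages of $\Psi$ over the two histogram cells involved. The Efron--Stein inequality gives $\var\{\Phi(\hat f)\}\le C\|\Psi\|_2^2/n=o(1/N)$.

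\emph{Conditional variance.} Given the pilots, the estimator is a two-sample $U$-statistic. Its Hoeffding decomposition has two linear parts and two degenerate parts, and all four are orthogonal. Write $\epsilon=Y-\mu_0(X)$, $\hat\epsilon=\epsilon+\delta_\mu(X)$ and $\mathcal K=\mathcal K_{\hat f}$, with adjoint $\mathcal K'$. Up to centring, the linear parts are the averages over $\mathcal I_1$ and $\mathcal I_0$, respectively, of
\[
\epsilon+\delta_\mu-\mathcal K(f_0\delta_\mu),\qquad
-w\epsilon-w\delta_\mu+\hat\epsilon\{\delta_w-\mathcal K'(f_0\delta_w)\}+\hat w\,\mathcal K(f_0\delta_\mu).
\]
By Lemma~\ref{lem:pilot} and the independence of the pilots, every term other than $\epsilon$ and $-w\epsilon$ tends to zero in mean square. The linear parts therefore contribute $\{V+O(\delta)+o(1)\}/N$ to the expected conditional variance.

The degenerate parts come from the kernel $\kappa_{\hat f}(X_i,X_j)\hat\epsilon_j$ on treated--control pairs and the kernel $\hat w(X_l)\kappa_{\hat f}(X_l,X_j)\hat\epsilon_j$ on control--control pairs. By (\ref{eq:env}) and Lemma~\ref{lem:pilot}, replacing $(\hat w,\hat\epsilon)$ by $(w,\epsilon)$ changes each kernel by a term with mean square $o(N)$. After this replacement the second kernel is orthogonal to its transpose. Hoeffding projections do not increase second moments, so the degenerate parts contribute at most
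\[
E\iint\Bigl\{\frac{f_1(x)}{n_1n_0}+\frac{w(x)^2f_0(x)}{n_0(n_0-1)}\Bigr\}\kappa_{\hat f}(x,y)^2\sigma_0^2(y)f_0(y)\,dx\,dy+o(1/N).
\]
We may replace all functions, including $\hat f$, by their values at $P^*$, with an error $\{O(\delta)+o(1)\}/N$. The substitution $y=x-hz$ and Parseval's identity then show that $N$ times this expression is
\[
c(m)\int\Bigl\{\frac w{p(1-p)}+\frac{w^2}{(1-p)^2}\Bigr\}\sigma_0^2\Bigl(\frac{f_0}\theta\Bigr)^{k/s}+O(\delta)+o(1),
\]
evaluated at $P^*$. The factor in braces equals $e/\{p^2(1-e)^2\}$, so the first term is $\{c(m)/c_{k,s}\}\Lambda\theta^{-k/s}$. This proves part 2. The last assertion of the theorem follows from (\ref{eq:cks}).\qed

\subsection{Proof of Theorem~\ref{thm:match}}

Write $M=M_0$. All bounds are uniform over $P\in\mathcal P\cap\mathcal N_\delta$ for small $\delta$, and $c,C$ do not depend on $M$. The estimators are bounded, so we may ignore the event $|N_1/N-p|>N^{-1/4}$. Unless stated otherwise, we condition on $D_1,\dots,D_N$.

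\emph{Part 1.} Let $\pi_{ij}$ be the weight that treated unit $i$ gives to control $j$, and put $\pi(x,y)=N_0E(\pi_{ij}\mid X_i=x,X_j=y)$. The bias of either estimator is
\[
\iint f_1(x)f_0(y)\pi(x,y)\{\mu_0(x)-\mu_0(y)\}\,dx\,dy .
\]
Put $\rho=\|x-y\|$, so that $|f_1(x)f_0(y)-f_1(y)f_0(x)|\le C\rho^\alpha$. Exchanging $x$ and $y$ and averaging shows that, for any integrable $\pi$, the absolute value of this integral is at most
\begin{equation}\label{eq:anti}
C\iint\bigl\{\rho^s|\pi(x,y)|+\rho^\beta|\pi(x,y)-\pi(y,x)|\bigr\}\,dx\,dy .
\end{equation}

Let $F_x(\rho)=\int_{B(x,\rho)}f_0$, and let $U$ be the $M$th smallest of $N_0-1$ independent uniform variables. For simple matching,
\[
\pi(x,y)=(N_0/M)\,\pr\{U>F_x(\rho)\}.
\]
Fix $x$. If $y$ has density $f_0$, then $v=F_x(\rho)$ is uniform, and $\rho\le Cv^{1/k}$. Translating the ball gives $|\log\{F_y(\rho)/F_x(\rho)\}|\le C\rho^\alpha$. So if $U$ lies between $F_x(\rho)$ and $F_y(\rho)$, then $v\le CU$ and $|v-U|\le CU^{1+\alpha/k}$. Hence (\ref{eq:anti}) is at most
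\[
\frac{CN_0}M\,E\Bigl(\int_0^Uv^{s/k}dv+U^{\beta/k}U^{1+\alpha/k}\Bigr)\le C(M/N)^{s/k}.
\]
The last step uses $1+s/k\le3$ and $E(U^3)\le6(M/N_0)^3$.

\emph{Part 2.} Let $K(j)$ be the number of times control $j$ is used, and put $\epsilon_i=Y_i-\mu_0(X_i)$. Then
\[
\hat\tau_0^t=\frac1{N_1}\sum_{i:D_i=1}\epsilon_i+B^t-\frac1{N_1M}\sum_{j:D_j=0}K(j)\epsilon_j,
\]
where $B^t=N_1^{-1}\sum_{i,j}\pi_{ij}\{\mu_0(X_i)-\mu_0(X_j)\}$. The last term has mean zero and is uncorrelated with the other two. The first term has mean $\tau^t$ and variance $\var(\epsilon\mid D=1)/N_1$.

Put $r=(\log^2N/N)^{1/k}$. Outside an event of negligible probability, all matching distances are below $r$ and every ball of radius $r$ contains at most $C\log^2N$ units. If this holds before and after one observation is replaced, possibly by one from the other group, then $B^t$ changes by at most $Cr^\beta\log^2N/N$. By the Efron--Stein inequality, the unconditional variance of $B^t$ is $o(1/N)$.

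Given the controls, $K(j)$ is binomial with parameters $N_1$ and
\[
A_j=\int\mathbf 1(j\text{ is among the $M$ controls nearest to }x)\,f_1(x)\,dx .
\]
Given $X_j=y$, the indicator has mean $G_x=\pr\{U>F_x(\|x-y\|)\}$. Thus $A_j$ has conditional mean $\int G_xf_1(x)\,dx$. By Minkowski's inequality its conditional standard deviation is at most $\int\{G_x(1-G_x)\}^{1/2}f_1(x)\,dx$. The variable $N_0U$ converges in law to a gamma variable $\Gamma_M$ of shape $M$, and it has uniformly exponential tails. Substituting $x=y+N_0^{-1/k}z$ gives, uniformly in $y$,
\[
N_0E(A_j\mid X_j=y)=Mw(y)+o(1),
\]
\[
N_0\{\var(A_j\mid X_j=y)\}^{1/2}\le w(y)\int_0^\infty\{\pr(\Gamma_M>v)\,\pr(\Gamma_M\le v)\}^{1/2}dv+o(1).
\]
Since $E(\Gamma_M-M)^4\le9M^2$, the integrand is at most $\min\{1,3M/(v-M)^2\}$, and the integral is at most $CM^{1/2}$. Using $E\{K(j)^2\mid\text{controls}\}\le N_1A_j+N_1^2A_j^2$, we find that $N$ times the variance of the last term is at most
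\[
\frac1{pM}\int\sigma_0^2wf_0+\frac{1+C/M}{1-p}\int\sigma_0^2w^2f_0+o(1).
\]
Adding the variance of the first term and letting $\delta\downarrow0$ proves part 2.

\emph{Part 3.} Fix $X_i=x$ and $X_j=y\ne x$. Let $\Xi$ be the rematching weight $\pi_{ij}$ minus the simple matching weight, so that $|\Xi|\le1$. By part 1, it suffices to bound (\ref{eq:anti}) for $\pi(x,y)=N_0E(\Xi)$.

Put $r=(M/N)^{1/k}$ and $t_0=\lceil\rho/r\rceil$, and let $z$ be the midpoint of a shortest segment from $x$ to $y$. For an integer $t\ge t_0$, let $\mathcal E_t$ be the event that every ball of radius $tr$ with centre in $B(z,3tr)$ contains at least $M$ controls and one treated unit, not counting $i$ and $j$. Let $\mathsf t$ be the least such $t$ for which $\mathcal E_t$ holds. It exists because $\mathcal E_t$ holds once $tr$ exceeds the diameter of $\X$. Put $\Xi_t=\Xi\,\mathbf 1(\mathsf t=t)$.

We claim that $\Xi_t$ depends only on the units in $B(z,4tr)$. The events $\mathcal E_{t_0},\dots,\mathcal E_t$ do. On $\mathcal E_t$, the $M$ nearest controls of $i$ are within $tr$ of $x$. A control $l$ whose nearest treated unit is $i$ is also within $tr$ of $x$. Otherwise the ball $B(X_l,\|X_l-x\|)$, which contains no treated unit, would contain a ball of radius $tr$ centred at distance $tr$ from $x$. In the same way, a treated unit that has such a control $l$ among its $M$ nearest controls is within $tr$ of $X_l$. Thus $\mathcal J_M(i)$ and $\mathcal J(i)$ are determined by the units in $B(z,4tr)$, which proves the claim.

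Next,
\begin{equation}\label{eq:tail}
\pr(\Xi_t\ne0)\le C\exp(-cMt^k).
\end{equation}
First let $t$ exceed a large constant. If $t>t_0$, then $\mathcal E_{t-1}$ fails. If $t=t_0$, then $j\in\mathcal J(i)$, so $B(x,\rho)$ contains fewer than $M$ controls or $B(y,\rho)$ contains no treated unit. In both cases one of boundedly many balls of radius at least $ctr$ contains fewer than $M$ units of one group, and Chernoff's bound applies. For bounded $t$, note that $\Xi\ne0$ requires some control $l$ to be rematched to $i$. Fix a small $c_0>0$. If $\|X_l-x\|\le c_0r$, then $B(x,c_0r)$ contains at least $M-1$ controls other than $j$. If not, some ball of radius $c_0r$ centred at distance $c_0r$ from $x$ contains no treated unit. Each event has probability at most $Ce^{-cM}$. This proves (\ref{eq:tail}).

The reflection $v\mapsto x+y-v$ is an isometry of $\X$ that fixes $z$ and exchanges $x$ and $y$. Hence $\pi(y,x)=N_0E'(\Xi)$, where under $E'$ the other units are drawn from the reflected densities. The bound (\ref{eq:tail}) also holds for these densities. Record the location of a unit only if it lies in $B(z,4tr)$. The two laws of this record have squared Hellinger distance at most
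\[
CN(tr)^{k+2\alpha}=CMt^{k+2\alpha}r^{2\alpha}.
\]
By (\ref{eq:hell}) and (\ref{eq:tail}), $|E(\Xi_t)-E'(\Xi_t)|\le Cr^\alpha\exp(-cMt^k)$. Summing over $t\ge t_0$ and using $Mt_0^k\ge N\rho^k$ gives
\[
|\pi(x,y)|\le CNe^{-cN\rho^k},\qquad|\pi(x,y)-\pi(y,x)|\le CNr^\alpha e^{-cN\rho^k}.
\]
Therefore (\ref{eq:anti}) is at most $C(N^{-s/k}+r^\alpha N^{-\beta/k})\le C(M/N)^{s/k}$.\qed

\subsection{Proof of Corollaries~\ref{cor:crit} and~\ref{cor:match}}

If $s=k/2$, then $\max(\sB^2,\sV)\le\mathsf R\le\sB^2+\sV$. For any $r>\mathsf R(T)$, part 1 of Theorem~\ref{thm:main} with $b=r^{1/2}$ gives $r\ge V+\Lambda R_1^2R_2^2/r$. Solving this inequality gives the lower bound in Corollary~\ref{cor:crit}. The upper bound follows by minimizing $b^2+V+\Lambda R_1^2R_2^2/b^2$ over $b$.

For Corollary~\ref{cor:match}, Theorem~\ref{thm:holder} with $b=KCM_0^{s/k}$ shows that $\sB(T)\le KCM_0^{s/k}$ implies $\sV(T)-V\ge cK^{-k/s}/M_0$. Together with Theorem~\ref{thm:match}, this gives part 2 and both lower bounds on the variance in part 1. For a small enough constant $K$ the conclusion would contradict $\sV(\hat\tau_0^t)\le V+C/M_0$. This gives the lower bound on $\sB(\hat\tau_0^t)$.\qed

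\section{Standard results used in the proofs}

\emph{Price's identity} \citep{price}. Let $F$ be smooth on $\mathbb R^J\times\mathbb R^J$, and suppose that it is bounded together with its first two derivatives. Under $E_\rho$, let the pairs $(Z_j,Z_j')$ be independent and bivariate normal, with standard margins and correlation $\rho$. Then
\begin{equation}\label{eq:price}
E\{F(Z,Z)-F(Z,-Z)\}=\int_{-1}^1E_\rho\sum_j\partial_{z_j}\partial_{z_j'}F(Z,Z')\,d\rho .
\end{equation}

\emph{Functions of independent variables} \citep{blm}. Let $F$ be a function of independent variables, and let $F_j$ be its value after the $j$th variable is replaced by an independent copy. The Efron--Stein inequality states that $\var(F)\le\frac12\sum_jE(F-F_j)^2$. The bounded differences inequality states that if always $|F-F_j|\le c_j$, then $\pr(F-EF\ge x)\le\exp(-2x^2/\sum_jc_j^2)$ for $x>0$.

\emph{Polynomial approximation} \citep{bh}. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than an integer $r$, on cubes of side $H$. Then
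\begin{equation}\label{eq:bh}
\|v-\Pi v\|_2\le C_{k,r}H^r|v|_r .
\end{equation}

\emph{Hellinger distance.} The quantity $\mathsf H^2=\int\{(dP)^{1/2}-(dP')^{1/2}\}^2$ is subadditive over independent coordinates. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hell}
|E(F)-E'(F)|\le\mathsf H\,\{2E(F^2)+2E'(F^2)\}^{1/2}.
\end{equation}

\end{document}
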